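# A constant-factor bicriteria approximation of small-set expansion in subexponential time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The expansion of a set of vertices is the cost of the edges leaving it, divided by its size. Let $\phi_k$ be the minimum expansion of a set of size at most $k$ in an $n$-vertex graph. For every fixed $\epsilon>0$, we find a set of size at most $k^{1+\epsilon}$ and expansion $O(\phi_k)$ in time $2^{O(k^\epsilon)}\,\mathrm{poly}(n)$. In the same time we partition the graph into parts of size at most $k^{1+\epsilon}$, at a cost within a constant factor of the best partition into parts of size at most $k$. To our knowledge, earlier algorithms with this running time and this allowance in size lose either a square root or an unbounded factor. Our proof needs the allowance in size, and it does not improve the ratio for exact minimum bisection.

## 1 Introduction

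Let $G(V,E)$ be an undirected graph with $n$ vertices, edge costs $c(v,w)\ge 0$ and vertex weights $\omega(v)\ge 1$. The *size* of $S\subseteq V$ is its total weight $\omega(S)$. The *expansion* of a nonempty set $S$ is
$$\phi(S)=e(S,V\setminus S)/\omega(S),$$
where $e(\cdot,\cdot)$ is the total cost of the edges between two sets. With unit costs and weights equal to the degrees, size is volume and expansion is conductance.

We address two problems, each with an integer parameter $k\ge2$.

- In *small-set expansion* we seek a nonempty set of size at most $k$ and minimum expansion. The optimum is denoted by $\phi_k$.
- In *small-part partitioning* we seek a partition of $V$ into parts of size at most $k$ that minimizes the cost of the edges between different parts. The optimum is denoted by $b_k$.

Both problems are unbalanced relatives of minimum bisection. With unit weights, $\phi_{n/2}$ is the value of a min-ratio cut, which is the basic subroutine in the bisection algorithm of Feige and Krauthgamer [FK00]. We consider *bicriteria* algorithms, which may exceed the size bound but are compared with the best solution that obeys it.

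### 1.1 Previous work

Min-ratio cuts can be approximated within $O(\log n)$ [LR99], and within $O(\sqrt{\log n})$ [ARV09]. Approximating them within any constant is NP-hard, according to a recent preprint [Ope26]. Feige and Krauthgamer [FK00] gave the first polylogarithmic approximation of minimum bisection. Räcke [Räc08] obtained the ratio $O(\log n)$, which also applies to $\phi_k$ for every $k$.

Allowing a constant factor in size, Bansal et al. [BFK+14] approximate $\phi_k$ within $O(\sqrt{\log n\log(n/k)})$ for unit weights. Ratios polylogarithmic in the number of cut edges appear in [ALLS24]. For partitioning into small parts, logarithmic ratios and refinements of them appear in [ENRS99, KNS09, Lee19]. A constant ratio is known when the running time may be exponential in $k$ [GLL+19].

The results closest to ours use random walks. Kwok and Lau [KL12] and Oveis Gharan and Trevisan [OT12] find in polynomial time a set of volume $k^{1+\eta}$ and conductance $O(\sqrt{\phi_k/\eta})$. Arora, Barak and Steurer [ABS15] use subexponential time to keep the size within a constant factor, and their conductance guarantee is also a fractional power of $\phi_k$. This loss comes from Cheeger's inequality. As an approximation ratio it is unbounded when $\phi_k$ is small.

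It is natural to ask whether subexponential time can remove the loss. For min-ratio cuts this is open. One proposed route, a conjecture of Steurer on weakly correlated vectors, was recently refuted [EO26]. Lower bounds for linear programming hierarchies appear in [CMM09].

### 1.2 Our results

We remove the square root, with the same allowance in size as in [KL12, OT12], at the price of subexponential time. In both theorems $\epsilon\in(0,1]$ is fixed, $\eta\in(0,1]$ is rational, and the instance is assumed to be feasible.

**Theorem 1** *A nonempty set $S$ with*
$$\omega(S)\le k^{1+\eta}\qquad\text{and}\qquad \phi(S)\le \frac{2^{O(1/\epsilon)}}{\eta}\cdot\phi_k$$
*can be computed deterministically in time $2^{O(k^\epsilon)}\,\mathrm{poly}(n)$.*

**Theorem 2** *A partition of $V$ into parts of size at most $k^{1+\eta}$, whose cost is at most $\frac{2^{O(1/\epsilon)}}{\eta}\cdot b_k$, can be computed deterministically in time $2^{O(k^\epsilon)}\,\mathrm{poly}(n)$.*

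For fixed $\eta$ the ratio is a constant, independent of $n$, $k$, the edge costs and the optimum. With unit weights the running time is $2^{O(n^\epsilon)}$ for every $k\le n$. It is polynomial when $k\le(\log n)^{1/\epsilon}$.

Both theorems follow from a rounding theorem for a linear program of Sherali–Adams type [SA90] on sets of $O(k^\epsilon)$ vertices. Section 2 gives an overview, Section 3 proves the rounding theorem, and Section 4 derives the algorithms.

Our results fall short of a constant ratio for balanced cuts. When $k$ is linear in $n$, the bound $k^{1+\eta}$ is vacuous for fixed $\eta$. We therefore get no improvement for bisection or min-ratio cut in general graphs. We do get a constant ratio for min-ratio cut, in subexponential time, whenever some near-optimal cut has a side of size $n^{1-\Omega(1)}$ (Corollary 10). We do not know whether our constant ratios can be achieved in polynomial time for all $k$.

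### 1.3 Conventions and notation

Costs and weights are rational, and $\mathrm{poly}(n)$ includes a polynomial dependence on their encoding length. The norm $\|\cdot\|$ is the $\ell_1$ norm. We write $H_g=\sum_{m=1}^g 1/m$, so $\ln g\le H_g\le g$. Throughout,
$$g=\max\{576,\lceil k^{\epsilon/4}\rceil\},\qquad J=\lfloor 2\log_g k\rfloor+1 .$$
Thus $J=O(1/\epsilon)$ and $k<g^{J/2}$.

## 2 Overview and techniques

Our algorithms have three stages.

**Stage 1: Relaxation.** We compute numbers $x(u,v)\in[0,1]$ that describe the extent to which $u$ and $v$ lie in the same cluster. They satisfy $\sum_u\omega(u)x(u,v)\le k$. On certain sets of at most $3g^3$ vertices, they extend to mutually consistent distributions over clusters.

**Stage 2: Containers.** The *container* of a vertex $u$ is
$$N(u)=\{v: x(u,v)\ge k^{-\eta}\}.$$
Its size is at most $k^{1+\eta}$.

**Stage 3: Cutting.** For Theorem 1 we find the subset of minimum expansion in each container. This can be done exactly, by the parametric flow computation that [FK00] uses to turn a min-ratio cut into an amortized cut (see also [GGT89]). For Theorem 2 we assign each vertex to a container that holds it, using the labeling algorithm of Kleinberg and Tardos [KT02].

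The work lies in showing that the containers hold a good solution. We give each vertex $v$ a probability distribution $\mu_v$ over *labels* $u$ with $v\in N(u)$, in such a way that $\|\mu_v-\mu_w\|=O(1-x(v,w))$. These distributions are used only in the analysis.

### A direct rounding method

A first attempt is to make $\mu_v(u)$ proportional to $x(v,u)^p$, with a large constant $p$ that suppresses weakly related pairs. This fails even when $x$ comes from a true distribution over partitions.

Suppose that with probability $1-\lambda$ the set $\{v,w\}$ is a part, and otherwise $v$ and $w$ lie in two fixed disjoint parts of $k$ vertices each. If $k\lambda^p$ is large, then $\mu_v$ and $\mu_w$ have almost no overlap, although $1-x(v,w)=\lambda$. A rare event has determined the normalization.

### New rounding method

For a true distribution there is a simple remedy. Sample $p$ partitions independently, and let $I$ be the intersection of the parts containing $v$. Give all vertices random keys, and label $v$ by the vertex of $I$ with the smallest key, as in min-wise hashing [Bro97]. Two vertices get different labels only if one of the $p$ partitions separates them. Moreover, $v$ gets the label $u$ with probability at most $x(v,u)^p$. Intersecting independent samples to suppress weak correlations is a familiar idea, cf. [CMM06].

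A solution of the relaxation does not define this label, because it lets us inspect only a few vertices at a time. We overcome this in two steps.

First, we show that for a suitable constant $p$, a vertex can identify its label from a short list, with constant probability and with a certificate that is rarely wrong. The number $p$ comes from a pigeonhole argument. At some point, multiplying $p$ by six hardly changes the sampling rate at which $I$ can be found. It does, however, raise the probability of a missed vertex to the sixth power.

Second, different vertices use different lists, and this must cost only $O(1-x(v,w))$. Each vertex borrows the lists of random nearby *centers*. We choose them with exponential weights, as in [MPX13], which by itself loses a factor of $\log k$. But centers that succeed almost always agree, so replacing a center matters only when it is the only one to succeed. Averaging over the number of centers then recovers a factor of $\log g$. Harmonic sums play a related role in [FK00, CKR04].

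### Local systems

**Definition (local system).** Let $\mathcal L$ be a family of subsets of $V$ that is closed under taking subsets and contains all sets of at most two vertices. A *local system* on $\mathcal L$ consists of numbers $\Lambda_L(A)\ge0$, for $L\in\mathcal L$ and $\emptyset\ne A\subseteq L$, such that
$$\Lambda_{L'}(A')=\sum_{A\subseteq L:\ A\cap L'=A'}\Lambda_L(A)\qquad\text{whenever }\emptyset\neq A'\subseteq L'\subseteq L .$$
Its *pair values* are the numbers $\Lambda_{\{u,v\}}(\{u,v\})$, including the case $u=v$.

Any family of sets with nonnegative coefficients induces a local system. Simply let $\Lambda_L(A)$ be the total coefficient of the sets whose intersection with $L$ is $A$.

Let $x:V\times V\to[0,1]$ be symmetric, with $x(v,v)=1$ and $\sum_u x(v,u)\le k$ for all $v$. Define
$$B(v)=\{z:x(v,z)\ge \tfrac12\},\qquad U(z)=\{u:x(z,u)\ge \tfrac1g\},\qquad W(v)=\bigcup_{z\in B(v)}U(z).$$
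Then $v\in B(v)\subseteq W(v)$, $|B(v)|\le 2k$ and $|W(v)|\le 2gk^2$. Let $\mathcal L(x)$ consist of all sets of at most $3g^3$ vertices that are contained in $W(v)\cup W(w)$ for some $v,w$.

**Definition (admissible).** Such a function $x$ is *admissible* if it gives the pair values of a local system on $\mathcal L(x)$.

Fix such a system and write $d(u,v)=1-x(u,v)$. If $v\in L\in\mathcal L(x)$, the numbers $\Lambda_L(A)$ with $v\in A$ sum to 1. We regard them as the distribution of $C\cap L$, where $C$ is a random *cluster* containing $v$. A distribution for all of $C$ need not exist. However, the probability of an event does not depend on which set $L$ is used to evaluate it.

We write $P_v$ for the joint distribution of $p$ independent such clusters $C_1,\dots,C_p$, where $p$ is given by the context. We write $I$ for their intersection.

**Proposition 1** *Let $v,z\in L\in\mathcal L(x)$, and let $\mathcal E$ be an event determined by $C_1\cap L,\dots,C_p\cap L$. Then:*

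*(a) $P_v(\mathcal E\text{ and }z\in I)=P_z(\mathcal E\text{ and }v\in I)$.*

*(b) $P_v(z\in I)=x(v,z)^p$, and $|P_v(\mathcal E)-P_z(\mathcal E)|\le p\,d(v,z)$.*

*(c) $d(u,z)\le d(u,v)+d(v,z)$ for every $u\in L$.*

**Proof.** Both sides of (a) equal the sum of $\prod_t\Lambda_L(A_t)$ over the tuples $(A_1,\dots,A_p)\in\mathcal E$ in which every $A_t$ contains $v$ and $z$.

The equality in (b) follows from independence. By (a),
$$P_v(\mathcal E)\le P_z(\mathcal E)+1-x(v,z)^p\le P_z(\mathcal E)+p\,d(v,z),$$
and the same holds with $v,z$ exchanged.

For (c), note that $d(u,z)$ is the $\Lambda_L$-mass of the sets that contain $u$ but not $z$. Every such set contains $u$ but not $v$, or contains $v$ but not $z$. $\square$

## 3 Finding a stable labeling

This section proves the rounding theorem.

**Theorem 3** *If $x$ is admissible, then there are probability distributions $\mu_v$ on $V$, one for each $v\in V$, such that:*

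*(i) $\mu_v(u)>0$ only if $x(u,v)\ge k^{-\eta}$;*

*(ii) $\|\mu_v-\mu_w\|\le \Gamma\, d(v,w)$ for all $v,w$, where $\Gamma=2^{O(J)}/\eta$.*

We use the following parameters, for $0\le j\le J$:
$$p_0=1+\lceil 10J/\eta\rceil,\qquad p_j=6^jp_0,\qquad a_j=24^{\,j-J},\qquad a=a_0 .$$
Give every vertex an independent *key*, uniform in $[0,1]$. The keys are distinct with probability 1. For $i\ge0$, let $R_i$ be the set of vertices whose key is at most $g^{-i}$. Thus $R_0=V$, and given $R_i$, the set $R_{i+1}$ retains each of its vertices independently with probability $1/g$.

### 3.1 Choosing the number of clusters

Let $I_j$ denote the intersection of $p_j$ independent clusters. The following quantity measures how easily a vertex $z$ can find a point of $I_j$ inside $R_i$:
$$h_z(j,i)=\mathbb E_{\text{keys}}\ \max_{L\subseteq R_i\cap U(z),\ |L|\le g^2}\ P_z(I_j\cap L\ne\emptyset).$$

**Lemma 2** *For every $z$ there are $j\in\{0,\dots,J-1\}$ and $i\ge0$ such that*
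$$h_z(j+1,i)\ge a_{j+1}\qquad\text{and}\qquad h_z(j,i+1)<a_j .$$

**Proof.** Taking $L=\{z\}$ shows that $h_z(j,0)=1$. A union bound gives
$$h_z(j,i)\le g^{-i}\sum_u x(z,u)\le kg^{-i}.$$
Hence there is a largest integer $i_j\ge0$ with $h_z(j,i_j)\ge a_j$.

As $j$ grows, $h_z(j,i)$ does not increase and $a_j$ increases, so $i_0\ge i_1\ge\dots\ge i_J\ge 0$. Since $g\ge24^2$ and $k<g^{J/2}$, we have $g^{i_0}\le k\cdot24^J<g^J$. The $J+1$ numbers $i_j$ therefore lie in $\{0,\dots,J-1\}$, and $i_j=i_{j+1}$ for some $j<J$. Take this $j$ and $i=i_j$. $\square$

For each $z$, fix one such pair $(j(z),i(z))$. It does not depend on the keys.

### 3.2 Reporting a label

Fix a vertex $z$, and write $j=j(z)$ and $i=i(z)$. We give $z$ two lists contained in $R_i\cap U(z)$. Ties are broken by a fixed rule, so the lists depend on the keys only through $R_i$.

The *search list* $L'_z$ is a set of at most $g^2$ vertices that maximizes $P_z(I_{j+1}\cap L'_z\neq\emptyset)$.

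The *guard list* $L_z$ is built greedily from the empty set. We keep adding a new vertex $u\in R_i\cap U(z)$ as long as there is one with
$$P_z(u\in I_j\text{ and }|I_j\cap L_z|<g)\ge 1/g.$$
Each addition increases the expectation of $\min\{|I_j\cap L_z|,g\}$ by at least $1/g$. Therefore $|L_z|\le g^2$, and at the end
$$P_z\bigl(u\in I_j\text{ and }|I_j\cap L_z|<g\bigr)<1/g\qquad\text{for all }u\in (R_i\cap U(z))\setminus L_z. \tag{1}$$

In *experiment $j$* we consider $p_{j+1}$ independent clusters, arranged in six groups of $p_j$ clusters. Let $I^1,\dots,I^6$ be the intersections of the groups, and let $I=I^1\cap\dots\cap I^6$.

**Definition (report).** In experiment $j$, a vertex $z$ *reports* $u$ if all of the following hold:

1. $j(z)=j$ and $z\in I$.
2. $|I^s\cap L_z|<g$ for $s=1,\dots,6$.
3. The set $I\cap(L_z\cup L_z')$ is nonempty, and $u$ is its vertex of smallest key.

Given the keys, the report of $z$ is determined by the intersections of the clusters with $\{z\}\cup L_z\cup L'_z$. This set has at most $2g^2+1$ vertices and lies in $U(z)$. Consequently, the reports of any $g$ vertices of $B(v)\cup B(w)$, together with the memberships of $v$ and $w$, are determined on one set of $\mathcal L(x)$. This justifies all the joint probabilities below.

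**Lemma 3** *In experiment $j(z)$, we have $\mathbb E_{\mathrm{keys}}\,P_z(z\text{ reports})\ge a$.*

**Proof.** Condition 1 always holds under $P_z$. By Lemma 2, the event $I\cap L'_z\neq\emptyset$ has average probability at least $a_{j+1}$. It remains to bound the probability that condition 2 fails.

Condition on $R_i$, which fixes $L_z$. A subset of $L_z$ with at least $g$ vertices meets $R_{i+1}$ with probability at least $1-(1-1/g)^g\ge\frac12$. The set $L_z\cap R_{i+1}$ is a candidate in the definition of $h_z(j,i+1)$. Hence
$$\mathbb E_{\text{keys}}\,P_z(|I_j\cap L_z|\ge g)\le 2h_z(j,i+1)<2a_j .$$
A union bound over the six groups shows that $z$ reports with average probability at least $a_{j+1}-12a_j=12a_j\ge a$. $\square$

**Lemma 4** *Fix the keys and the experiment. For all $v,w$ and all $z,z'\in B(v)\cup B(w)$,*
$$P_v(z\text{ and }z'\text{ report different vertices})\le 4g^{-4}.$$

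**Proof.** Suppose that $z$ reports $u$, that $z'$ reports $u'$, and that $u'$ has the smaller key. Since $u\in R_{i(z)}$, also $u'\in R_{i(z)}$. Since $u'\in I$ and $z$ did not report it, $u'\notin L_z\cup L'_z$.

Fix a vertex $u'\in L_{z'}\cup L'_{z'}$ with $u'\in R_{i(z)}\setminus L_z$. Let $\mathcal E$ be the event that $u'\in I$ and condition 2 holds for $z$. By Proposition 1(a),
$$P_v(\mathcal E\text{ and }z\in I)\le P_z(\mathcal E).$$
If $u'\in U(z)$, then (1) and the independence of the six groups give $P_z(\mathcal E)\le g^{-6}$. Otherwise $P_z(\mathcal E)\le x(z,u')^{p_{j+1}}\le g^{-6}$.

There are at most $2g^2$ choices of $u'$. Adding the case in which $z$ reports the smaller key gives the bound $4g^2\cdot g^{-6}$. $\square$

### 3.3 Combining the reports

Fix the keys, the experiment, and two vertices $v,w$. For a distribution $\nu$ on $B(v)\cup B(w)$, consider the procedure in Fig. 1. Let $M(v,\nu)$ be the vector whose coordinate $u$ is the probability that the procedure outputs $u$. Its coordinates sum to at most 1.

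> **Procedure LABEL$(v,\nu)$.**
>
> 1. Choose $m\in\{1,\dots,g\}$ with probability $1/(mH_g)$.
> 2. Draw centers $z_1,\dots,z_m$ independently from $\nu$.
> 3. Sample from $P_v$ the intersections of the clusters with these centers and their lists.
> 4. Output the vertex reported by the first center that reports. If none reports, output nothing.

*Figure 1: Labeling a vertex by the reports of random centers*

The next lemma shows that the procedure is less sensitive to $\nu$, by a factor of $\ln g$, than a single draw would be.

**Lemma 5** *Let $\nu_s$, $0\le s\le1$, be a continuously differentiable family of distributions with a common support in $B(v)\cup B(w)$. Suppose that $\xi_s(z)=\frac{d}{ds}\ln\nu_s(z)$ always satisfies $|\xi_s(z)|\le\gamma$. Then*
$$\|M(v,\nu_0)-M(v,\nu_1)\|\le 5\gamma/\ln g .$$

**Proof.** Fix $s$ and $m$. Let $Y$ be the vector of output probabilities given $z_1,\dots,z_m$. Let $Y^t$ be the same vector when the $t$-th draw is omitted. By the consistency of the local system, $Y^t$ does not depend on $z_t$. Since $\xi_s$ has mean zero under $\nu_s$,
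$$\frac{d}{ds}\mathbb E[Y]=\sum_{t=1}^m\mathbb E[\xi_s(z_t)\,Y]=\sum_{t=1}^m\mathbb E[\xi_s(z_t)\,(Y-Y^t)]. \tag{2}$$

Omitting draw $t$ changes the output only if it is the only draw that reports, or if two draws report different vertices. By Lemma 4, the latter event has probability at most $\binom m2 4g^{-4}\le 2g^{-2}$.

Let $q_m$ be the probability that none of $m$ draws from $\nu_s$ reports, with $q_0=1$. By symmetry among the draws, the probability that only draw $t$ reports is $q_{m-1}-q_m$. Hence
$$\mathbb E\|Y-Y^t\|\le q_{m-1}-q_m+4g^{-2},$$
and the norm of (2) is at most $\gamma\,[\,m(q_{m-1}-q_m)+4/g\,]$.

Now average over $m$ as in step 1. The sum telescopes:
$$\Bigl\|\frac d{ds}M(v,\nu_s)\Bigr\|\le\gamma\left[\frac1{H_g}\sum_{m=1}^g(q_{m-1}-q_m)+\frac4g\right]\le\frac{5\gamma}{H_g}.$$
Integrating over $s$ proves the lemma. $\square$

We can now specify the distribution of the centers. Let
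$$\delta=\frac{a}{2p_J},\qquad \beta=\frac{\ln(48gk)}{\delta}.$$
For $\rho\in[\frac13,\frac12]$, let $A_v=\{z:d(v,z)\le\rho\}\subseteq B(v)$. Let $\nu_{v,\rho}$ be the distribution on $A_v$ that is proportional to $e^{-\beta d(v,z)}$. Its normalizing sum is at least 1, because of the term $z=v$. Define
$$\tilde\mu_v=\mathbb E\,M(v,\nu_{v,\rho}).$$
The expectation is over the keys, a uniform experiment $j\in\{0,\dots,J-1\}$, and a uniform $\rho\in[\frac13,\frac12]$, all independent.

**Lemma 6** *For all $v,w$,*
$$\|\tilde\mu_v-\tilde\mu_w\|\le\left(\frac{10\beta}{\ln g}+2p_J+1\right)d(v,w).$$

**Proof.** Write $d=d(v,w)$, and use the same keys, experiment and radius for both vertices. Let $\nu_s$ be the distribution on $A_v\cup A_w$ that is proportional to
$$\exp\bigl(-\beta[(1-s)\,d(v,z)+s\,d(w,z)]\bigr).$$
We compare consecutive vectors in the sequence
$$M(v,\nu_{v,\rho}),\quad M(v,\nu_0),\quad M(v,\nu_1),\quad M(v,\nu_{w,\rho}),\quad M(w,\nu_{w,\rho}).$$

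*The first and third steps change the support.* The total variation distance between $\nu_{v,\rho}$ and $\nu_0$ is $\nu_0(A_w\setminus A_v)$, which is at most $|A_w\setminus A_v|\,e^{-\beta/3}$. A vertex $z\in B(w)$ lies in $A_w\setminus A_v$ only if $d(w,z)\le\rho<d(v,z)$. By Proposition 1(c), this has probability at most $6d$. So the expected size of $A_w\setminus A_v$ is at most $12kd$.

The procedure draws at most $g$ centers, and $\beta\ge3\ln(48gk)$. The expected norm of the first step is therefore at most
$$2g\cdot12kd\cdot e^{-\beta/3}\le d/2.$$
The same argument, with the two supports exchanged, bounds the third step.

*The second step changes the weights.* By Proposition 1(c), the derivative of each exponent has absolute value at most $\beta d$. Accounting for the normalization, $|\xi_s(z)|\le2\beta d$. Lemma 5 bounds this step by $10\beta d/\ln g$.

*The fourth step changes $P_v$ to $P_w$.* By Proposition 1(b), it has norm at most $2p_Jd$. $\square$

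**Lemma 7** *For all $u,v$, we have $\|\tilde\mu_v\|\ge a/(4J)$ and $\tilde\mu_v(u)\le x(v,u)^{p_0}$.*

**Proof.** The output always belongs to $I$, which is an intersection of at least $p_0$ clusters. This gives the second bound.

For the first bound, it suffices to consider the first center $z_1$. The probability that $d(v,z_1)>\delta$ is at most $2ke^{-\beta\delta}\le\frac12$. Condition on $z_1=z$ with $d(v,z)\le\delta$. This does not affect the keys or the experiment.

The experiment equals $j(z)$ with probability $1/J$. In that case, Lemma 3 and Proposition 1(b) show that $z$ reports under $P_v$ with average probability at least $a-p_J\delta=a/2$. The product of the three bounds is $a/(4J)$. $\square$

### 3.4 Removing the weak labels

**Proof (of Theorem 3).** Let $\tau=k^{-\eta}$, and define
$$\mu'_v(u)=\max\{\tilde\mu_v(u)-\tau^{p_0},\,0\}.$$
By Lemma 7, $\mu'_v(u)>0$ implies $x(v,u)>\tau$. The truncation does not increase distances between the vectors. The mass that it removes from $\tilde\mu_v$ is at most
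$$\sum_u\min\{x(v,u),\tau\}^{p_0}\le k\,\tau^{p_0-1}\le k^{1-10J}\le 2^{1-10J}\le\frac a{8J}.$$
The last inequality is $16J\cdot24^J\le1024^J$. Hence $\|\mu'_v\|\ge a/(8J)$.

Set $\mu_v=\mu'_v/\|\mu'_v\|$, which satisfies (i). Then
$$\|\mu_v-\mu_w\|\le\frac{2\|\mu'_v-\mu'_w\|}{\|\mu'_v\|}\le\frac{16J}{a}\left(\frac{10\beta}{\ln g}+2p_J+1\right)d(v,w).$$
Finally,
$$\frac\beta{\ln g}=\frac{2p_J}a\log_g(48gk)\le\frac{2p_J}a\left(2+\frac J2\right),$$
while $1/a=24^J$ and $p_J\le 6^J\cdot12J/\eta$. This proves (ii). $\square$

## 4 The algorithms

We now prove Theorems 1 and 2. The first two stages are common to both.

### 4.1 Relaxation stage

The relaxation has symmetric variables $y(u,v)$, and we write $y(v)=y(v,v)$. Its explicit constraints are
$$0\le y(u,v)\le y(v),\qquad \sum_u\omega(u)\,y(u,v)\le k\,y(v).$$
For small-set expansion we add $\sum_v\omega(v)y(v)=1$. For small-part partitioning we add $y(v)=1$ for all $v$. In both cases
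$$\mathrm{cost}(y)=\sum_{vw\in E}c(v,w)\,\bigl(y(v)+y(w)-2y(v,w)\bigr).$$

A feasible set $S$ gives the vector with $y(u,v)=1/\omega(S)$ for $u,v\in S$, and 0 elsewhere. Its cost is $\phi(S)$. A feasible partition gives the indicator vector of the pairs that share a part. Its cost is twice the cost of the partition. We call these the *integral* vectors. Each of them gives the pair values of a local system on any family $\mathcal L$.

For a vector $y$ that satisfies the explicit constraints, let $V^+=\{v:y(v)>0\}$ and define
$$x(u,v)=\frac{y(u,v)}{\max\{y(u),y(v)\}}\qquad(u,v\in V^+).$$
Then $x(v,v)=1$ and
$$\sum_u x(u,v)\le\sum_u\omega(u)\,x(u,v)\le k. \tag{3}$$
So the family $\mathcal L(x)$ is defined, with ground set $V^+$. We say that $y$ is *accepted* if its restriction to $V^+$ gives the pair values of a local system on $\mathcal L(x)$.

The family $\mathcal L(x)$ depends on $y$. We handle this by using the ellipsoid method in the manner of [CFLP00].

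**Lemma 8** *An accepted vector whose cost is at most twice the minimum cost of an integral vector can be found in time $2^{O(k^\epsilon)}\,\mathrm{poly}(n)$.*

**Proof.** For a bound $b$, let $Q_b$ be the convex hull of the integral vectors of cost at most $b$. Given $y$, we test the explicit constraints and the inequality $\mathrm{cost}(y)\le b$. If they hold, we test acceptance by solving a linear program in the variables $\Lambda_L(A)$.

Since $|W(v)\cup W(w)|\le4gk^2$, this program has size
$$(gk)^{O(g^3)}\,\mathrm{poly}(n)=2^{O(k^\epsilon)}\,\mathrm{poly}(n).$$
If it is infeasible, Farkas' lemma yields a linear inequality that $y$ violates and that holds for the pair values of every local system on this family. In particular, the inequality holds on $Q_b$. Its encoding length is polynomial in the size of the program. Thus the test either accepts $y$ with cost at most $b$, or separates it from $Q_b$.

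Given a separation oracle for a polytope, and a bound on the encoding length of its vertices, the ellipsoid method finds a point of the polytope or determines that it is empty, in oracle-polynomial time [GLS88, Section 6.4]. Run it for $Q_b$ with the above test, and stop as soon as some vector passes the test. Until then, all the answers are those of a correct separation oracle. Every point of $Q_b$ passes the test, so we obtain an accepted vector whenever $Q_b\neq\emptyset$.

Try $b=0$ and all powers of two in the range of possible positive costs, and use the smallest bound that succeeds. There are polynomially many such bounds. $\square$

### 4.2 Container stage

Let $y$ be the vector from Lemma 8. For $u\in V^+$, let $N(u)=\{v\in V^+:x(u,v)\ge k^{-\eta}\}$. By (3), $\omega(N(u))\le k^{1+\eta}$.

**Lemma 9** *If $y$ is accepted, then $x$ is admissible on $V^+$.*

**Proof.** Let $\Lambda$ be a local system on $\mathcal L(x)$ with pair values $y$. For $t>0$, let $V_t=\{v\in V^+:y(v)\le1/t\}$. For nonempty $A\subseteq L$, define
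$$\Lambda^t_L(A)=\sum_{A_0\subseteq L:\ A_0\cap V_t=A}\Lambda_L(A_0).$$
Intersecting with $V_t$ commutes with restricting to a subset of $L$, so $\Lambda^t$ is a local system. Its pair value at $(u,v)$ is $y(u,v)$ if $t\le1/\max\{y(u),y(v)\}$, and 0 otherwise. It vanishes for all large $t$. Therefore $\int_0^\infty\Lambda^t\,dt$ is a local system with pair values $x$. $\square$

Theorem 3 now provides distributions $\mu_v$, for $v\in V^+$, such that $\mu_v(u)>0$ only if $v\in N(u)$.

### 4.3 Cutting stage

**Proof (of Theorem 1).** The algorithm finds a nonempty subset of minimum expansion in each container $N(u)$, and outputs the best of these sets.

To find such a subset, we follow [FK00]. Merge $V\setminus N(u)$ into a sink, and join a new source to each $v\in N(u)$ with capacity $\theta\,\omega(v)$. The cut whose source side contains exactly the subset $S$ of $N(u)$ has capacity
$$\theta\,\omega(N(u))+e(S,V\setminus S)-\theta\,\omega(S).$$
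So a minimum cut computation finds a subset of expansion less than $\theta$ whenever one exists. Binary search on $\theta$ finds the best subset in polynomial time.

It remains to show that some container holds a good set. For $u\in V^+$, define $f_u(v)=y(v)\mu_v(u)$ on $V^+$ and $f_u(v)=0$ elsewhere. The support of $f_u$ lies in $N(u)$, and
$$\sum_u\sum_v\omega(v)f_u(v)=\sum_v\omega(v)y(v)=1. \tag{4}$$

Consider an edge $vw$ with $y(v)\ge y(w)$. If $y(w)>0$, then Theorem 3 gives
$$\begin{aligned}\sum_u|f_u(v)-f_u(w)|&\le y(v)-y(w)+\Gamma\,y(w)\,(1-x(v,w))\\&\le y(v)-y(w)+\Gamma\,(y(v)-y(v,w))\\&\le(\Gamma+1)\,\bigl(y(v)+y(w)-2y(v,w)\bigr).\end{aligned}$$
If $y(w)=0$, the left side equals $y(v)$ and $y(v,w)=0$, so the final bound holds as well.

Let $S_{u,t}=\{v:f_u(v)>t\}\subseteq N(u)$. Summing over the edges, and using (4), we get
$$\sum_u\int_0^\infty e(S_{u,t},V\setminus S_{u,t})\,dt\le(\Gamma+1)\,\mathrm{cost}(y),\qquad \sum_u\int_0^\infty\omega(S_{u,t})\,dt=1 .$$
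Hence some nonempty $S_{u,t}$ has expansion at most $(\Gamma+1)\,\mathrm{cost}(y)\le2(\Gamma+1)\phi_k$. Since $J=O(1/\epsilon)$, we have $\Gamma=2^{O(1/\epsilon)}/\eta$. $\square$

**Proof (of Theorem 2).** Here $V^+=V$, $x=y$ and $\mathrm{cost}(y)\le4b_k$. Solve the linear program that minimizes
$$\sum_{vw\in E}c(v,w)\,\|\sigma_v-\sigma_w\|$$
over probability distributions $\sigma_v$ supported on $\{u:v\in N(u)\}$. The distributions $\mu_v$ are feasible for it, so its optimum is at most
$$\Gamma\sum_{vw\in E}c(v,w)(1-x(v,w))=\tfrac12\Gamma\,\mathrm{cost}(y)\le2\Gamma b_k.$$

We use the rounding of Kleinberg and Tardos for uniform metric labeling [KT02]. Given distributions $\sigma_v$, it assigns each $v$ a label in the support of $\sigma_v$, in deterministic polynomial time. The edges whose endpoints get different labels have total cost at most $\sum_{vw\in E}c(v,w)\|\sigma_v-\sigma_w\|$.

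Output the partition of $V$ by labels. The vertices labeled $u$ lie in $N(u)$, so every part has size at most $k^{1+\eta}$. $\square$

### 4.4 Small sets vs. balanced cuts

The two theorems give information about balanced cuts whenever the graph also has cheap solutions of polynomially smaller size.

**Corollary 10** *Fix $\gamma,\epsilon\in(0,1)$, and let $G$ have unit vertex weights. The following can be done in time $2^{O(n^\epsilon)}$, with constants that depend only on $\gamma$ and $\epsilon$.*

*(a) If some set of at most $n^{1-\gamma}$ vertices has expansion at most $\alpha\cdot\phi_{n/2}$, find an $O(\alpha)$-approximate min-ratio cut.*

*(b) If $G$ can be partitioned into parts of at most $n^{1-\gamma}$ vertices at cost $b$, find a cut of cost $O(b)$ whose sides differ in size by at most $n^{1-\gamma^2}$.*

**Proof.** Graphs of bounded size can be handled by exhaustive search, so assume that $n$ is large. Take $k=\lfloor n^{1-\gamma}\rfloor$ and $\eta=\gamma$. Then $k^{1+\eta}\le n^{1-\gamma^2}\le n/2$, and (a) follows from Theorem 1. For (b), compute the partition of Theorem 2 and place its parts one at a time on the side that is currently smaller. $\square$
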